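# Sharp asymptotics for the best level of a fixed-width confidence band in Gaussian Lipschitz regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function with known Lipschitz constant $L$ is observed on a regular grid of $[0,1]^d$, with Gaussian errors of known variance $\sigma^2$. We determine asymptotically the highest coverage probability that a band of prescribed constant width, with arbitrary centre, can guarantee away from the boundary. For $d=1$ and a half-width such that $\delta_n\to0$ and $n\delta_n^3\to\infty$, it equals
$$\exp\Big\{-\Big(\frac2\pi+o(1)\Big)\frac{L}{\delta_n}\,\Psi\Big(\sqrt{2n\delta_n^3/(3L\sigma^2)}\Big)\Big\},$$
where $\Psi$ is the standard normal tail. For $d\ge2$ and a fine enough grid, an analogous formula holds, and its constant is the centre density of the densest sphere packing. Kernel estimators attain these levels, but for $d=1$ the classical triangular kernel needs an explicit correction. We deduce a minimax Gumbel law and the least width of a band of level $1-\alpha$, up to and including the term that depends on $\alpha$.

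**Résumé.** Pour une régression lipschitzienne sur une grille régulière, à erreurs gaussiennes, de constante de Lipschitz et de variance connues, nous déterminons asymptotiquement le meilleur niveau d'une bande de confiance de largeur donnée, loin du bord. La constante obtenue est $2/\pi$ en dimension un. En dimension supérieure, pour une grille assez fine, elle est donnée par l'empilement de sphères optimal.

## 1. Introduction

Our observations are
$$Y_i=\mu(t_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
where $n=\nu^d$, the $t_i$ run over the grid $\{0,1/\nu,\dots,(\nu-1)/\nu\}^d$, and the errors are independent $\mathcal N(0,\sigma^2)$ variables. The function $\mu$ belongs to
$$\Sigma(\beta,L)=\{\mu:[0,1]^d\to\mathbb R,\ |\mu(t)-\mu(t')|\le L|t-t'|^\beta\ \text{ for all }t,t'\},$$
where $|\cdot|$ is the Euclidean norm and $0<\beta\le1$. Our main concern is the Lipschitz case $\beta=1$.

Confidence bands are classically derived from the limit law of the maximal deviation of a kernel estimator, as in Bickel and Rosenblatt (1973) and Stadtmüller (1986). Using moderate deviations, Mokkadem and Pelletier (2016) showed, for $d=1$ and twice differentiable $\mu$, that such a band can be moved to a better centre. Its width is unchanged and its level improves. This raises the question of how far the level can be improved at a given width.

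Like these authors, we work on $T_n=[\rho_n,1-\rho_n]^d$, with $\rho_n\to0$. The level guaranteed by the band $\hat\mu\pm\delta$, and the best such level, are
$$\mathcal C_n(\hat\mu,\delta)=\inf_{\mu\in\Sigma(\beta,L)}\mathbb P_\mu\Big(\sup_{T_n}|\hat\mu-\mu|\le\delta\Big),\qquad \mathcal C_n(\delta)=\sup_{\hat\mu}\mathcal C_n(\hat\mu,\delta).$$
The supremum is over all estimators.

Earlier work describes this problem to first order. Korostelev (1993) found the exact constant of the minimax uniform risk. For $d=\beta=1$, it locates the passage of $\mathcal C_n$ from $0$ to $1$ at $(1+o(1))(L\sigma^2\log n/n)^{1/3}$. Extensions are due to Donoho (1994), Bertin (2004) and Gaïffas (2007). At this precision, all fixed levels have the same width. Minimax large deviation exponents were obtained by Korostelev (1996), Korostelev and Leonov (1996) and Puhalskii and Spokoiny (1998). They concern only the logarithm of the probability of error. We know of no earlier result giving an equivalent of $1-\mathcal C_n(\delta_n)$ itself.

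We obtain such an equivalent for Lipschitz functions in every dimension, by one formula that covers both fixed levels and moderate deviations. The mechanism is as follows. A good band fails essentially only where $\mu$ has an exact conical valley or peak, which the noise can turn upside down. For $d\ge2$ these cones cannot overlap, which leads to sphere packing. For $d=1$ they can overlap, and reversing one corner of a zigzag creates or destroys the neighbouring corners. Independent bumps, the usual lower bound construction, then give the constant $1/2$. Korostelev's estimator gives the constant $1$. The true constant is $2/\pi$.

Several ingredients are borrowed. The kernel $K$ below and the independent bumps are those of Korostelev (1993). Balancing pairwise tests by a Perron–Frobenius eigenvector appears in Goldenshluger, Juditsky and Nemirovski (2015). The adjacency matrix of corner reversals is, up to a factor, the Hamiltonian of the isotropic XY chain solved by Lieb, Schultz and Mattis (1961). We use its ground state through a classical rational identity (see Macdonald (1995), Chapter VI). Lemma 4 is a uniform version of a type of estimate found in Piterbarg (1996).

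Section 2 contains the results, and Section 3 their proofs.

## 2. Assumptions and Main Results

Write $I(g)=\int_{\mathbb R^d}g$ and $\Psi(u)=\mathbb P(\mathcal N(0,1)>u)$. Given half-widths $\delta_n>0$, set
$$K(x)=(1-|x|^\beta)_+,\qquad h_n=\Big(\frac{\delta_n}L\Big)^{1/\beta},\qquad z_n=\frac{\delta_n\sqrt{nh_n^dI(K^2)}}{\sigma},\qquad \lambda_n=\frac{\Psi(z_n)}{h_n^d}.$$
We use three assumptions.

(A1) The errors are independent $\mathcal N(0,\sigma^2)$ variables, and $\sigma>0$, $L>0$, $\beta\in\,]0,1]$ are known.

(A2) $\delta_n\to0$, $z_n\to\infty$ and $z_n^2/(\nu h_n)\to0$.

(A3) $\rho_n\to0$ and $\rho_n/h_n\to\infty$.

When $d=1$, the last condition in (A2) follows from the first.

Let $\gamma_d$ be the centre density of the densest sphere packing of $\mathbb R^d$. Thus the largest number of disjoint open unit balls in a cube of side $a$ is equivalent to $\gamma_da^d$ as $a\to\infty$ (see Conway and Sloane (1999)). For instance, $\gamma_1=1/2$ and $\gamma_2=1/(2\sqrt3)$. Set
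$$\kappa_1=\frac2\pi,\qquad \kappa_d=\gamma_d\quad\text{for }d\ge2 .$$

### 2.1. The best level at a given width

**Theorem 1 (Optimal level).** *Let $\beta=1$, and let (A1)–(A3) hold. Then*
$$-\log\mathcal C_n(\delta_n)\sim\kappa_d\lambda_n .$$

For a kernel $G$, define
$$\mu_n^G(t)=\frac{\sum_iY_i\,G((t_i-t)/h_n)}{\sum_iG((t_i-t)/h_n)}.$$
When $d=\beta=1$, we add small side lobes to $K$. For an integer $m\ge3$ and $1\le j\le m-2$, set
$$\ell_j=\log\frac{\sin(\pi(j+1)/m)}{\sin(\pi j/m)},\qquad a_j=\frac{m-1-j}{2(m-1)}\,\ell_j,\qquad c_m=\frac2{(m-1)\sin(\pi/m)}.$$
With $B_j(x)=K(z_n(x-j))+K(z_n(x+j))$, the corrected kernel is
$$K_{n,m}=K+\frac2{3z_n}\sum_{j=1}^{m-2}a_j\,(B_{j+1}-B_j).$$

**Theorem 2 (Optimal kernels).** *Let $\beta=1$, and let (A1)–(A3) hold.*

*1) If $d\ge2$, then $-\log\mathcal C_n(\mu_n^K,\delta_n)\sim\kappa_d\lambda_n$.*

*2) If $d=1$, then $-\log\mathcal C_n(\mu_n^K,\delta_n)\sim\lambda_n$, whereas, for each $m\ge3$,*
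$$-\log\mathcal C_n\big(\mu_n^{K_{n,m}},\delta_n\big)\le(c_m+o(1))\lambda_n .$$
*Since $c_m\to2/\pi$, the constant $\kappa_1$ is attained when $m=m_n$ tends to infinity slowly enough.*

For example, if the band centred on the triangular kernel estimator has asymptotic level $1-\alpha$, the correction raises this level to $(1-\alpha)^{2/\pi}$. No other centre does better.

For $\beta<1$, we obtain the order of $\log \mathcal C_n$ but not its constant.

**Theorem 3 (Hölder classes).** *Let $\beta<1$, and let (A1)–(A3) hold. Then*
$$\big(2^{d-d/\beta}\gamma_d+o(1)\big)\lambda_n\le-\log\mathcal C_n(\delta_n)\le(\gamma_d+o(1))\lambda_n .$$

### 2.2. Application to bands of prescribed level

#### 2.2.1. Fixed levels

For $\alpha\in\,]0,1[$, let $\delta_n^*(\alpha)=\inf\{\delta:\mathcal C_n(\delta)\ge1-\alpha\}$. Set $q=d/(2\beta+d)$ and $A_n=nL^2I(K^2)/\sigma^2$. For $r\in\mathbb R$, define
$$z_n(r)^2=2q\log A_n-(2q+1)\log(2q\log n)+\log\frac{\kappa_d^2}{2\pi}+2r,\qquad \delta_n(r)=L\Big(\frac{z_n(r)^2}{A_n}\Big)^{\beta/(2\beta+d)}.$$

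**Corollary 1 (Minimax Gumbel law).** *Let (A1) hold, with $\rho_n\to0$ and $\rho_n(n/\log n)^{1/(2\beta+d)}\to\infty$.*

*1) If $\beta=1$, then $\mathcal C_n(\delta_n(r))\to\exp(-e^{-r})$ for every $r$. A single sequence of kernel estimators attains this limit for all $r$. Moreover, $\delta_n^*(\alpha)=\delta_n(r_n)$ with $r_n\to-\log\log\frac1{1-\alpha}$. For $d=1$, this reads*
$$\delta_n^*(\alpha)^3=\frac{L\sigma^2}n\Big[\log\frac{nL^2}{\sigma^2}-\frac52\log\log n+\frac32\log\frac3{\pi^3}-3\log\log\frac1{1-\alpha}+o(1)\Big].$$

*2) If $\beta<1$, then $\delta_n^*(\alpha)=\delta_n(r_n)$ for a bounded sequence $(r_n)$.*

The leading term in the bracket gives Korostelev's constant. Unlike the classical Gumbel limits, the law in Part 1 includes the bias and bounds the performance of every estimator.

#### 2.2.2. Levels tending to one

Since $1-e^{-x}\sim x$ at zero, Theorems 1 and 2 immediately give the following.

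**Corollary 2 (Sharp moderate deviations).** *Let $\beta=1$, let (A1)–(A3) hold, and assume that $\lambda_n\to0$. Then*
$$\inf_{\hat\mu}\ \sup_{\mu\in\Sigma(1,L)}\mathbb P_\mu\Big(\sup_{T_n}|\hat\mu-\mu|>\delta_n\Big)\sim\frac{\kappa_d}{\sqrt{2\pi}}\;\frac{e^{-z_n^2/2}}{z_nh_n^d},$$
*and the optimal kernel estimators of Theorem 2 attain this equivalent.*

**Remark 1.** Under these assumptions, if $z_n^2/\log(1/h_n)\to\infty$, the best uniform logarithmic asymptotic level, in the terminology of Mokkadem and Pelletier (2016), is $1/2$ with speed $z_n^2$. Also, the worst-case probabilities of error can be made summable if and only if $\sum\lambda_n<\infty$. By the Borel–Cantelli lemma, the optimal bands then form an asymptotic almost sure sequence of confidence regions.

## 3. Proofs

We drop the index $n$ from $\delta,h,z,\lambda$, and set
$$M=\nu h,\qquad x_i=\frac{t_i}h,\qquad \mathcal X=\frac{T_n}h,\qquad F(x)=\frac{\mu(hx)}\delta,\qquad\theta=\frac{I(K^2)}{I(K)}=\frac{2\beta}{2\beta+d}.$$
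The $x_i$ form a grid of mesh $1/M=o(z^{-2})$, and $z^2=M^d\delta^2I(K^2)/\sigma^2$. The condition $\mu\in\Sigma(\beta,L)$ becomes $|F(x)-F(x')|\le|x-x'|^\beta$. We extend $F$ to $\mathbb R^d$ with the same property.

Throughout, $n$ is large. Constants $C$ may depend on $d$, $\beta$, $m$ and the parameter $r$, but not on $n$, $\mu$ or the small number $\xi$ used below. All $o$ and $O$ terms are nonrandom and uniform in $\mu$.

We often use two facts. First, uniformly for bounded $a$,
$$\Psi(z+a/z)\sim e^{-a}\Psi(z).\tag{1}$$
Second, if $g\ge0$ is a nonincreasing function of $|x|$ that vanishes for $|x|>1$, then
$$\sup_{x\in\mathcal X}\Big|M^{-d}\sum_ig(x_i-x)-I(g)\Big|\le\frac{Cg(0)}M.\tag{2}$$
For indicators of balls, (2) follows by counting grid points, since (A3) keeps these balls away from the boundary. The general case follows by integrating over level sets.

Set $K^\circ=K$ if $\beta=1$, and $K^\circ=\min(K,1-M^{-\beta})$ if $\beta<1$. The kernel $G$ is either $K^\circ$ or, when $d=\beta=1$, the kernel $K_{n,m}$ with $m$ fixed. In the first case we set $\tau=0$, and in the second
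$$\tau(x)=\sum_{j=1}^{m-2}a_j\big[F(x+j+1)-F(x+j)+F(x-j-1)-F(x-j)\big].$$
Thus $|\tau|\le C$ and $\tau$ is $C$-Lipschitz.

For $x\in\mathcal X$ and $\omega\in\{-1,1\}$, define
$$D_\omega(x)=\sum_iw_i(x)\big[|x_i-x|^\beta-\omega(F(x_i)-F(x))\big],\qquad w_i(x)=\frac{K^\circ(x_i-x)}{\sum_jK^\circ(x_j-x)}.$$
Every bracket is nonnegative, and $D_\omega\le2$. This quantity measures how far $F$ is from having an extremal valley ($\omega=1$) or peak ($\omega=-1$) at $x$. Finally, set
$$\hat F(x)=\frac{\mu_n^G(hx)}\delta,\qquad Z(x)=\frac{\sum_i\varepsilon_iG(x_i-x)}{\sigma\big(\sum_iG^2(x_i-x)\big)^{1/2}}.$$
The process $Z$ is continuous, centred and Gaussian, with variance one. We use the Dudley, Borell and Slepian inequalities, for which see Ledoux and Talagrand (1991).

### 3.1. Proof of Theorems 1, 2 and 3

We begin by stating four lemmas.

For $s\in\{-1,1\}^{\mathbb Z/m\mathbb Z}$, let $V(s)$ be the product of $|\sin(\pi(j-k)/m)|$ over the unordered pairs $j\ne k$ such that $s_j=s_k=1$. Let $s^k$ be obtained from $s$ by exchanging $s_k$ and $s_{k+1}$.

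**Lemma 1.** *1) If $s\in\{-1,1\}^{\mathbb Z/m\mathbb Z}$ has $p$ entries equal to $1$, then*
$$\sum_{k:\,s_k\ne s_{k+1}}\frac{V(s^k)}{V(s)}=\frac{2\sin(\pi p/m)}{\sin(\pi/m)}.$$

*2) If $s\in\{-1,1\}^{\mathbb Z}$ and $J$ consists of $N$ consecutive integers, then*
$$\sum_{k\in J:\,s_k\ne s_{k+1}}\exp\Big(s_k\sum_{j=1}^{m-2}a_j(s_{k-j}-s_{k+1+j})\Big)\le c_m(N+m).$$

**Lemma 2.** *Uniformly in $x\in\mathcal X$ and $\omega=\pm1$,*
$$\omega(\hat F(x)-F(x))=1-\theta-D_\omega(x)+\frac{\theta\,\omega\tau(x)+o(1)}{z^2}+\frac{\theta+o(z^{-2})}z\,\omega Z(x).$$
*Moreover, $\mathbb E(Z(x)-Z(x'))^2\le C|x-x'|^{1+\beta}$ for $x,x'\in\mathcal X$.*

Set $R=1$ if $d=\beta=1$, and $R=2$ otherwise.

**Lemma 3.** *1) There is $b=b(d,\beta)>0$ such that, for $x,x'\in\mathcal X$ with $|x-x'|\le1/8$,*
$$\max(D_\omega(x),D_\omega(x'))\ge 2b|x-x'|.$$

*2) For each $\xi\in\,]0,1/8]$, there are $\eta>0$ and $n_0$ such that the following holds for $n\ge n_0$ and all $\mu$. If $D_\omega(x)\le\eta$, then*
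$$\sup_{|y|\le1}\big|\omega(F(x+y)-F(x))-|y|^\beta\big|\le\xi.\tag{3}$$
*If also $D_{\omega'}(x')\le\eta$, then*
$$\big(\omega=\omega'\text{ and }|x-x'|\le\xi\big)\quad\text{or}\quad|x-x'|\ge R-\xi.\tag{4}$$

**Lemma 4.** *For $\xi$ small enough, $u$ large enough, and all $v\in\mathcal X$,*
$$\mathbb P\big(\exists x\in\mathcal X:\ |x-v|\le\xi,\ Z(x)>u+bu|x-v|\big)\le(1+C\xi^\beta)\Psi(u).$$

Sections 3.1.1–3.1.4 prove the lemmas. Section 3.1.5 bounds the level of an arbitrary band, Section 3.1.6 treats the kernel bands, and Section 3.1.7 concludes.

#### 3.1.1. Proof of Lemma 1

Let $\zeta_1,\dots,\zeta_p$ be distinct nonzero complex numbers, and let $g\ne1$. Expand $\prod_j(g\zeta-\zeta_j)/(\zeta-\zeta_j)$ in partial fractions and evaluate at $\zeta=0$. This gives
$$\sum_k\prod_{j\ne k}\frac{g\zeta_k-\zeta_j}{\zeta_k-\zeta_j}=\frac{g^p-1}{g-1}.$$
Apply this identity to the points $e^{2\pi ik/m}$ with $s_k=1$, and to $g=e^{\pm2\pi i/m}$. We get
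$$\sum_{k:\,s_k=1}\ \prod_{j\ne k:\,s_j=1}\frac{\sin(\pi(k\pm1-j)/m)}{\sin(\pi(k-j)/m)}=\frac{\sin(\pi p/m)}{\sin(\pi/m)}.$$
The $k$-th term vanishes if $s_{k\pm1}=1$. Otherwise all its factors are positive, and it equals $V(s')/V(s)$, where $s'$ is obtained by moving the entry $1$ from $k$ to $k\pm1$. Adding the two identities proves Part 1.

For Part 2, regard each window of $m$ consecutive integers as a copy of $\mathbb Z/m\mathbb Z$. A pair $(k,k+1)$ lies in $m-1$ windows, indexed by the number $i\in\{0,\dots,m-2\}$ of their elements to the left of $k$. By telescoping,
$$\sum_{j\le i}\ell_j=\sum_{j\le m-2-i}\ell_j.$$
Suppose that $s_k\ne s_{k+1}$. Writing $\mathbf 1_{s_j=1}=(1+s_j)/2$, we find that, in window $i$,
$$\log\frac{V(s^k)}{V(s)}=\frac{s_k}2\Big(\sum_{j\le i}\ell_js_{k-j}-\sum_{j\le m-2-i}\ell_js_{k+1+j}\Big).$$
The average of this expression over $i$ is the exponent in Part 2. By convexity, the $k$-th term of Part 2 is at most the average of $V(s^k)/V(s)$ over the $m-1$ windows.

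At most $N+m$ windows occur in all. By Part 1, the ratios belonging to one window add up to at most $2/\sin(\pi/m)$. This proves Part 2.

#### 3.1.2. Proof of Lemma 2

First take $G=K^\circ$. On the support of $K^\circ$ we have $|y|^\beta=1-K(y)$. Also, $I(K-K^\circ)=O(1/M)$. Applying (2) to $K^\circ$ and $K^\circ K$ yields
$$\sum_iw_i(x)|x_i-x|^\beta=1-\theta+O(1/M).$$
Hence $\omega(\mathbb E\hat F(x)-F(x))=1-\theta-D_\omega(x)+O(1/M)$. Again by (2),
$$M^{-d}\sum_iG(x_i-x)=I(K)+o(z^{-2}),\qquad M^{-d}\sum_iG^2(x_i-x)=I(K^2)+o(z^{-2}).\tag{5}$$
The standard deviation of $\hat F(x)$ is therefore $(\theta+o(z^{-2}))/z$, and the expansion follows.

Now take $G=K_{n,m}$, so that $\theta=2/3$ and $I(G)=I(K)=1$. This kernel is $C$-Lipschitz and supported in $[-m,m]$. The Riemann sums involved thus differ from their integrals by $O(1/M)$.

The function $G-K$ is $O(1/z)$. Its support has measure $O(1/z)$, and $K\le1/z$ there. Hence $I(G^2)=I(K^2)+O(z^{-3})$, and (5) still holds. The additional bias is, up to $o(z^{-2})$,
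$$\int(G-K)(y)\,(F(x+y)-F(x))\,dy=\frac{\theta\,\tau(x)+O(1/z)}{z^2}.$$
This proves the expansion for $K_{n,m}$.

It remains to bound the increments. By (5),
$$\mathbb E(Z(x)-Z(x'))^2\le CM^{-d}\sum_i\big(G(x_i-x)-G(x_i-x')\big)^2.$$
Each difference is at most $C|x-x'|^\beta$ in absolute value. It therefore suffices to show that
$$M^{-d}\sum_i|G(x_i-x)-G(x_i-x')|\le C|x-x'|.$$
For $\beta=1$, this holds because $G$ is $C$-Lipschitz with bounded support. For $\beta<1$, the local Lipschitz constant of $G$ at $y$ is at most $\max(|y|,1/M)^{\beta-1}\mathbf 1_{|y|\le1}$. The Riemann sums of this function are bounded, by (2), and we integrate along the segment $[x,x']$.

#### 3.1.3. Proof of Lemma 3

For Part 1, by symmetry we may assume that $\omega=1$, $x\neq x'$ and $F(x')\le F(x)$. Then $F(y)-F(x)\le|y-x'|^\beta$ for all $y$, so that
$$D_1(x)\ge\sum_iw_i(x)\big(|x_i-x|^\beta-|x_i-x'|^\beta\big)_+ .$$
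Let $y$ belong to the ball of radius $1/8$ centred at $x+(x'-x)/(2|x'-x|)$. Along the segment from $x$ to $x'$, the derivative of $|y-\cdot|^\beta$ is at most $-\beta/4$. The total weight of the $x_i$ in this ball is bounded below by a positive constant. Part 1 follows.

Suppose that Part 2 fails for some $\xi$. Then there is a sequence of counterexamples along which $n\to\infty$ and $\eta\to0$. By the Arzelà–Ascoli theorem, we may assume that the signs are constant and that $F(x+\cdot)-F(x)$ converges locally uniformly to a function $F_\infty$. Passing to the limit in $D_\omega(x)$ gives
$$\int K(y)\big(|y|^\beta-\omega F_\infty(y)\big)\,dy=0.$$
The integrand is continuous and nonnegative, so $F_\infty(y)=\omega|y|^\beta$ for $|y|\le1$. Hence (3) eventually holds, and it is (4) that fails.

We may then assume that $x'-x\to v$, with $|v|<R$ and $(v,\omega')\ne(0,\omega)$. As above,
$$F_\infty(y)=F_\infty(v)+\omega'|y-v|^\beta\qquad\text{for }|y-v|\le1.$$
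The two expressions for $F_\infty$ agree on a nonempty open set. There are three cases.

- If $\beta<1$, comparing the norms of the gradients gives $|y|=|y-v|$ on an open set. Thus $v=0$.
- If $\beta=1$ and $d\ge2$, comparing the gradients shows that $y$ and $y-v$ are parallel on an open set. Thus $v=0$.
- If $\beta=d=1$, then $|v|<1$ and $F_\infty$ is not differentiable at $v$. Thus $v=0$.

In each case $\omega'=\omega$ follows, which is a contradiction.

#### 3.1.4. Proof of Lemma 4

Write $Z(x)=c(x)Z(v)+Z'(x)$, where $c(x)=\mathbb E(Z(x)Z(v))$. The process $Z'$ is independent of $Z(v)$ and vanishes at $v$. Being an orthogonal projection of $Z$, it satisfies the increment bound of Lemma 2. For small $\xi$, we have $0\le c(x)\le1$ when $|x-v|\le\xi$. Set
$$H=\sup\big\{|Z'(x)|\,|x-v|^{-1/2}:\ x\in\mathcal X,\ 0<|x-v|\le\xi\big\}.$$
By Dudley's inequality, $\sup_{|x-v|\le a}|Z'(x)|$ has sub-Gaussian norm at most $Ca^{(1+\beta)/2}$. Summing over dyadic shells shows that $H$ has sub-Gaussian norm at most $C\xi^{\beta/2}$. Thus, for small $\xi$,
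$$\mathbb E\exp\big(H^2/(2b)\big)\le1+C\xi^\beta.\tag{6}$$

Set $W=H^2/(4bu)$. Since $H\sqrt a-bua\le W$ for all $a\ge0$, the event in the lemma implies $Z(v)_+>u-W$. Its conditional probability given $Z'$ is therefore at most $\Psi(u-W)$ if $W\le u$, and at most $1$ otherwise.

For large $u$, both bounds are at most $\Psi(u)e^{2uW}$. The first is because $-\Psi'/\Psi\le2u$ on $[0,u]$, and the second because $\Psi(u)e^{2u^2}\ge1$. As $2uW=H^2/(2b)$, the lemma follows from (6).

#### 3.1.5. The level of an arbitrary band

We prove that
$$\liminf\frac{-\log\mathcal C_n(\delta)}\lambda\ \ge\ \begin{cases}2^{d-d/\beta}\gamma_d&\text{for all }d,\beta,\\ 2/\pi&\text{if }d=\beta=1.\end{cases}\tag{7}$$

Replacing $\delta$ by $\delta(1+z^{-3})$ preserves the assumptions and, by (1), multiplies $\lambda$ by $1+o(1)$. We may therefore define coverage by a strict inequality.

Consider a finite family of admissible functions $F$, any two of which differ by at least $2$ somewhere on $\mathcal X$. A band covers at most one of them. Its level is thus at most the Bayes probability of identifying $F$, for any prior on the family.

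Our priors choose $F$ independently on blocks with disjoint interiors, and $F$ vanishes outside these interiors. The posterior distribution then factorizes. If $e_l$ is the Bayes error in block $l$, the Bayes probability of identification is
$$\prod_l(1-e_l)\le\exp\Big(-\sum_le_l\Big).\tag{8}$$

*First bound.* Choose $(2^{d-d/\beta}\gamma_d+o(1))h^{-d}$ points $v_l\in\mathcal X$ at mutual distances at least $2^{1/\beta}$. Let $F=\sum_ls_lK(\cdot-v_l)$, with independent uniform signs $s_l$.

This function is admissible. If $F(x)F(x')\ge0$, use the fact that $|F|=\max_lK(\cdot-v_l)$ is admissible. Otherwise, for some $l\ne l'$,
$$|F(x)-F(x')|=2-|x-v_l|^\beta-|x'-v_{l'}|^\beta\le|x-x'|^\beta,$$
by the triangle inequality for $|\cdot|^\beta$ and $|v_l-v_{l'}|^\beta\ge2$.

By (2), $e_l=\Psi(z+o(1/z))$ uniformly in $l$. Now (1) and (8) give the first bound.

*Second bound.* Fix an even $m\ge4$. Place $(1+o(1))/(mh)$ consecutive intervals of length $m$ in $\mathcal X$. On each of them, let $F$ start from $0$ and have slopes $s_1,\dots,s_m\in\{-1,1\}$ on successive unit intervals, with $\sum_ks_k=0$. Give such a sequence $s$ a prior probability $\Pi(s)$ proportional to $V(s)^2$. Two distinct paths differ by at least $2$ at some node.

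Suppose that $1\le k<m$ and $s_k\ne s_{k+1}$. The paths of $s^k$ and $s$ then differ by a translate of $\pm2K$. The corresponding mean vectors of the observations are at distance $\sigma(2z+o(1/z))$.

When $s$ is true, $s^k$ has a larger posterior probability than $s$ exactly when a standard normal variable $N_k$ exceeds
$$z+\frac1{2z}\log\frac{\Pi(s)}{\Pi(s^k)}+o(1/z).$$
By (1), this has probability $(1+o(1))\Psi(z)V(s^k)/V(s)$.

Two different exchanges in the same $s$ change the path either on non-overlapping intervals or in opposite directions, because adjacent corners are a peak and a valley. Hence $N_k$ and $N_{k'}$ have nonpositive correlation. Considering their sum, we see that both exceed their thresholds with probability at most $\Psi(\sqrt2z-o(1))=o(\Psi(z))$. Bonferroni's inequality gives, uniformly in $l$,
$$e_l\ge(1+o(1))\Psi(z)\sum_s\Pi(s)\sum_{k<m:\,s_k\ne s_{k+1}}\frac{V(s^k)}{V(s)}.$$

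If the index $k=m$ were included, the double sum would equal $2/\sin(\pi/m)$, by Lemma 1 with $p=m/2$. Since $V$ is invariant under rotation, each index contributes equally. By (8), the lower limit in (7) is therefore at least
$$\frac{2(m-1)}{m^2\sin(\pi/m)}.$$
Letting $m\to\infty$ completes the proof of (7).

#### 3.1.6. The level of the kernel bands

Set $c_G=\gamma_d$ if $(d,\beta)\ne(1,1)$. If $d=\beta=1$, set $c_G=1$ for $G=K$, and $c_G=c_m$ for $G=K_{n,m}$. We prove that, for each $r\in\mathbb R$,
$$\limsup\frac{-\log\mathcal C_n\big(\mu_n^G,\ \delta(1+\theta r/z^2)\big)}{\lambda}\le c_Ge^{-r}.\tag{9}$$

*Step 1: the critical points.* Fix a small $\xi$, and take $\eta$ from Lemma 3. Consider the compact set
$$\mathcal A=\{(x,\omega)\in\mathcal X\times\{-1,1\}:\ D_\omega(x)\le\eta\}.$$
Since $2\xi<R-\xi$, the first alternative in (4) is an equivalence relation on $\mathcal A$. Its classes are compact and finite in number. In each class, choose a pair $(v_l,\omega_l)$ minimizing $D_\omega(x)$.

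The $v_l$ are at mutual distances at least $R-\xi$. By Part 1 of Lemma 3, we have $D_{\omega_l}(x)\ge2b|x-v_l|$ throughout the $l$-th class.

*Step 2: the events of failure.* By Lemma 2 and $\theta<1$, the band in (9) can fail only if, for some $(x,\omega)$,
$$\omega Z(x)>z+zD_\omega(x)+\frac{r-\omega\tau(x)+o(1)}z .$$
If $(x,\omega)$ belongs to the $l$-th class, this implies the event
$$E_l=\big\{\exists x\in\mathcal X:\ |x-v_l|\le\xi,\ \omega_lZ(x)>u_l+bu_l|x-v_l|\big\},$$
where $u_l=z+(r-\omega_l\tau(v_l)-C\xi)/z$. By Lemma 4 and (1),
$$\mathbb P(E_l)\le(1+C\xi^\beta)\,e^{-r+\omega_l\tau(v_l)}\,\Psi(z).$$

If $(x,\omega)\notin\mathcal A$, then one of the events
$$E'_Q=\Big\{\sup_{Q\cap\mathcal X}|Z|>(1+\eta/2)z\Big\}$$
occurs, where $Q$ runs over the $O(h^{-d})$ unit lattice cubes meeting $\mathcal X$. The Dudley and Borell inequalities give
$$\mathbb P(E'_Q)\le2\exp\big(-[(1+\eta/2)z-C]^2/2\big)=o(\Psi(z)).$$

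*Step 3: combining the events.* We use the Lovász local lemma (Alon and Spencer (2016), Lemma 5.1.1). It concerns finitely many events $A_k$, each independent of the family of its non-neighbours in a graph. If numbers $p_k\in[0,1[$ satisfy $\mathbb P(A_k)\le p_k\prod_{j\sim k}(1-p_j)$, then the probability that no $A_k$ occurs is at least $\prod_k(1-p_k)$.

Each of our events depends only on the errors at grid points within a bounded distance of $v_l$ or $Q$. The $v_l$ are separated, so the dependency graph has bounded degree. All the probabilities are $O(\Psi(z))$. For large $n$, we may thus take $p_k=(1+\xi)\mathbb P(A_k)$. The coverage probability at $\mu$ is then at least
$$\exp\big(-(1+C\xi^\beta)e^{-r}\Psi(z)S-o(\lambda)\big),\qquad S=\sum_le^{\omega_l\tau(v_l)}.$$
Since $\xi$ is arbitrary, (9) will follow from
$$S\le(c_G+C\xi+o(1))h^{-d}.\tag{10}$$

*Step 4: proof of (10).* If $G=K^\circ$, then $S$ is the number of points $v_l$. In this case (10) follows from their separation.

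Let $G=K_{n,m}$. The $v_l$ need not lie on a lattice, so we sample the slope of $F$ on a randomly shifted one. Let $U$ be uniform on $[0,1[$. Given $U$, let $(s_k)_{k\in\mathbb Z}$ be independent signs with means $F'(U+k)$. These derivatives exist almost surely and lie in $[-1,1]$.

Let $k_l$ be the integer such that $U+k_l\in[v_l-1,v_l[$. This point is uniform on that interval, so
$$\mathbb E\,s_{k_l+j}=F(v_l+j)-F(v_l+j-1)\qquad\text{for all }j\in\mathbb Z.\tag{11}$$
Consequently, the bounded variable
$$W_l=\omega_l\sum_{j=1}^{m-2}a_j(s_{k_l+1+j}-s_{k_l-j})$$
has mean $\omega_l\tau(v_l)$.

Let $\Omega_l$ be the event that $s_{k_l}=-\omega_l$, that $s_{k_l+1}=\omega_l$, and that $k_{l'}\ne k_l$ for all $l'\ne l$. By (3) and (11), each of the first two conditions fails with probability at most $\xi/2$. Moreover,
$$\mathbb P(k_{l'}=k_l)=(1-|v_l-v_{l'}|)_+\le\xi,$$
and this probability is nonzero for at most two indices $l'\neq l$. Thus $\mathbb P(\Omega_l^c)\le3\xi$, and Jensen's inequality gives
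$$e^{\omega_l\tau(v_l)}\le\mathbb E\,e^{W_l}\le\mathbb E\big(e^{W_l}\mathbf 1_{\Omega_l}\big)+C\xi.$$

The nonzero terms of $\sum_le^{W_l}\mathbf 1_{\Omega_l}$ are distinct terms of the sum in Part 2 of Lemma 1, with $N\le h^{-1}+2$. There are at most $2/h$ indices $l$. Hence
$$S\le c_m(h^{-1}+2+m)+C\xi/h.$$
This proves (10), and therefore (9).

#### 3.1.7. End of the proof

Theorem 3, and Theorems 1 and 2 for $d\ge2$, follow from (7) and from (9) with $r=0$.

For $d=\beta=1$, the same inequalities give Theorem 1 on letting $m\to\infty$. They also give the assertion on $K_{n,m}$ in Theorem 2, and a diagonal argument provides the sequence $(m_n)$.

It remains to show that the constant $c_K=1$ in (9) cannot be lowered. Take $F(x)=\operatorname{dist}(x,2\mathbb Z)$. At each integer $k\in\mathcal X$, we have $D_{(-1)^k}(k)=0$. By Lemma 2, coverage implies
$$(-1)^kZ(k)\le z+o(1/z)$$
for all these $(1+o(1))/h$ integers. Consecutive variables $(-1)^kZ(k)$ have nonpositive correlation, and the other pairs are independent. Slepian's inequality and (1) bound the coverage probability by
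$$\big(1-\Psi(z+o(1/z))\big)^{(1+o(1))/h}=e^{-(1+o(1))\lambda}.$$
This completes the proof of Theorem 2.

### 3.2. Proof of Corollary 1

For any half-width, $z^2=A_nh^{2\beta+d}$, so that $h^{-d}=A_n^qz^{-2q}$. The half-width $\delta_n(r)$ thus corresponds to $z=z_n(r)$. It satisfies (A2) and (A3), and
$$\kappa_d\lambda_n\sim\frac{\kappa_d}{\sqrt{2\pi}}\,A_n^q\,z^{-2q-1}e^{-z^2/2}\longrightarrow e^{-r}.$$

For $\beta=1$, Theorem 1 gives $\mathcal C_n(\delta_n(r))\to\exp(-e^{-r})$. Since $\mathcal C_n$ is nondecreasing, the assertion on $\delta_n^*(\alpha)$ follows. The formula for $d=1$ is obtained by substituting $q=1/3$, $I(K^2)=2/3$ and $\kappa_1=2/\pi$. For $\beta<1$, the same argument with Theorem 3 gives Part 2.

Finally, let $\beta=1$, and build the kernel estimator from the half-width $\delta_n(0)$. Since $\theta=2/(d+2)$,
$$\delta_n(r)=\delta_n(0)\Big(1+\frac{\theta r+o(1)}{z_n(0)^2}\Big).$$
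For $d\ge2$, inequality (9) and monotonicity in the width show that this estimator attains the limit $\exp(-e^{-r})$ for every $r$. For $d=1$, choose $m_n\to\infty$ so slowly that (9) holds with the constant $2/\pi$ for all rational $r$. Monotonicity again gives the result for every $r$.
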